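\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{myprop}{\bf{Proposition}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{remark}{\bf{Remark}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\jj}{\mathrm j}
\newcommand{\cG}{\mathcal G}
\newcommand{\tn}[1]{\vert\!\vert\!\vert #1\vert\!\vert\!\vert}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\seeapp}[1]{\textbf{Proof}: See Appendix~\ref{#1}.\done\vspace{1.5mm}}

\begin{document}

\title{A Sharp Energy Threshold for Parameter Tracking\\ with Noisy Sensor Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much energy $N$ sensors must harvest for a fusion center to track a scalar Gauss--Markov parameter in real time, when the sensors may first collaborate over a noisy, shared, coherent medium. Policies may be nonlinear and may use any number of rounds. We assume Gaussian noises, fixed gains, identical full-duplex sensors with unbounded batteries, a symmetric topology with the same total gain at every sensor, and no feedback from the fusion center. Let $G_c$ and $G_f$ be the beamforming gains toward a sensor and toward the fusion center. For dense, well-connected networks with a positive semidefinite gain matrix and $G_c\ge4G_f$, we prove that the harvesting rate $(6/G_f+4/G_c)\ln N$ is a sharp threshold as $N\to\infty$. At $\beta$ times this rate, the optimal mean square error is $N^{-\beta+o(1)}$ if $\beta\le1$, and is asymptotic to that of the centralized Kalman filter if $\beta>1$. To reach centralized accuracy, linear policies and policies without collaboration need more energy by a factor at least of order $N/\ln N$. The constant $6$ is known from point-to-point transmission. The constant $4$ is the price of collaboration: it costs $6$ dB more than ideal beamforming from senders that already know the parameter. It is attained by a phase-modulated exchange that keeps half of the transmitted power coherent.
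\end{abstract}

\section{Introduction}
A network that runs on harvested energy must obtain accurate estimates from weak transmissions. A coherent multiple access channel (MAC) helps, because signals that agree add in amplitude at the fusion center (FC). Noisy measurements agree only in part, however. The sensors can improve their agreement by talking to each other before they report, which is known as sensor collaboration. This exchange is itself noisy, and it drains the same batteries. In this paper, we determine how much it can gain in a large network when no structure is imposed on the policy.

Without collaboration, power allocation for amplify-and-forward transmission was solved for a static parameter in \cite{xiao} and for a Gauss--Markov parameter in \cite{leong}. In \cite{gastpar}, uncoded transmission was proved optimal for a symmetric network with a memoryless source and one channel use per sample. In \cite{lee,barnes}, Fisher information was used to bound the accuracy of arbitrary encoders over a Gaussian MAC. The sensors in these works do not hear one another. The mean square error (MSE) then falls at best in inverse proportion to the energy, whatever the bandwidth.

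Linear collaboration over noiseless links was optimized in \cite{kar}, and was extended to correlated parameters in \cite{liu}. The closest work to ours is that of Zhang, Liu, Sharma and Varshney \cite{zhang}. They considered a noisy coherent exchange, and posed the problem of minimizing the long-run tracking error under real-time energy harvesting constraints. They optimized a time-invariant linear exchange with one round, and derived from it an online policy with the same limiting performance. In contrast, we optimize over \textit{nonlinear} policies with \textit{many rounds}, and the MSE becomes exponentially small in the energy until it meets the limit set by the measurements.

Several related problems have been studied. In \cite{nokleby}, scaling laws for the energy of wireless consensus were obtained under a protocol model with orthogonalized interference. Phase modulation over a MAC was analyzed in \cite{tepe}, and coupled oscillators were used for decentralized estimation in \cite{barbarossa}. For a single transmitter that knows the parameter, Burnashev \cite{burnashev} found the exact exponent of the MSE in the energy. To our knowledge, no exact exponent was known for noisy sensors that must first reach agreement over noisy links. For the model of Section~\ref{sec:PS}, our contributions are the following.
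\begin{itemize}
\item We give a lower bound on the energy of every policy, uniformly in the size of the network (Theorem~\ref{thm:conv}).
\item We construct an online policy for dense networks that uses $O(\ln^2N)$ channel uses per sample. It meets the lower bound when the gain matrix is positive semidefinite and $G_c\ge4G_f$. In that case $(6/G_f+4/G_c)\ln N$ is the threshold for centralized accuracy (Theorem~\ref{thm:dense}).
\item Under the same two conditions, we obtain the exact MSE exponent for networks of degree at least $\ln^4N$, over a smaller range of energies (Theorem~\ref{thm:sparse}).
\item For dense networks with a positive semidefinite gain matrix, we find the cost of collaboration alone (Corollary~\ref{cor}). We also show that collaboration and nonlinearity are both needed for exponential decay (Proposition~\ref{prop:lin}).
\end{itemize}

The construction draws on known ideas. We account for energy through the I-MMSE relation \cite{gsv}, in the spirit of the area theorems of coding theory \cite{area}. We compare the network with its mean-field limit by the usual coupling \cite{sznitman}. We repeatedly magnify a residual, as in \cite{sk} and in pipelined analog-to-digital converters, and we report by a variant of pulse position modulation \cite{wj}.

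Section~\ref{sec:PS} describes the model, and Section~\ref{sec:conv} gives the lower bound. Section~\ref{sec:ach} builds the policy and states the main theorems. Section~\ref{sec:comp} compares it with linear and non-collaborative policies, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Problem Statement}\label{sec:PS}
\subsection{Sensor collaboration over a shared coherent medium}
The parameter is a stationary Gauss--Markov process, observed by $N$ sensors:
\begin{equation}
\theta_k=\alpha\theta_{k-1}+\tau_k,\qquad x_{k,i}=\theta_k+\epsilon_{k,i},\qquad i=1,\ldots,N .
\end{equation}
Here $|\alpha|<1$, and the $\tau_k$ and $\epsilon_{k,i}$ are independent centered Gaussian variables with positive variances $\sigma_\tau^2$ and $\sigma_\epsilon^2$. These three parameters are fixed throughout, and $\sigma_\theta^2=\var(\theta_k)$. A bar denotes the average of a vector over the sensors, and $|\cdot|$ denotes the Euclidean norm.

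Each time step contains finitely many slots, whose number and order are chosen in advance by the designer. In a slot, sensor $i$ sends a real number $X_i$. In a \textit{collaboration slot} sensor $i$ receives $r_i$, and in a \textit{reporting slot} the FC receives $y$, where
\begin{equation}
\mathbf r=\sqrt{G_c}\,\bA\mathbf X+\boldsymbol\kappa,\qquad y=\sqrt{G_f}\,\bar X+\varsigma .
\end{equation}
All receiver noises are independent standard Gaussian variables. The gain matrix $\bA$ is symmetric, with nonnegative entries and unit row sums. Thus, if the physical gains into each sensor sum to $a$ and each gain to the FC is $g$, then $G_c=a^2$ and $G_f=N^2g^2$. We allow $G_c$ and $G_f$ to depend on $N$ in any way.

We call $d=1/\max_{i,j}A_{ij}$ the \textit{degree} of the network. A sequence of networks is \textit{dense} if, for some constant $C_0$, we have $d\ge N/C_0$ and the second largest eigenvalue of $\bA$ is at most $1-1/C_0$. Our upper and lower bounds will coincide under the condition
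\begin{equation}\label{eq:cond}
\bA\succeq0\quad\text{and}\quad G_c\ge4G_f .
\end{equation}
The fully connected network $\bA=\one\one^T/N$ is dense and positive semidefinite. So is a regular grid on a torus whose gains are a fixed continuous, strictly positive, positive definite function of displacement, such as a periodized Gaussian. The second part of \eqref{eq:cond} asks that the average gain between sensors be at least twice the gain to the FC.

\subsection{Transmission cost and energy flow}
Let $T_{k,i}$ be the sum of $X_i^2$ over all slots of step $k$. The battery level $S_{k,i}$ starts at zero and obeys
\begin{equation}\label{eq:battery}
T_{k,i}\le S_{k,i},\qquad S_{k+1,i}=S_{k,i}-T_{k,i}+H_{k,i}.
\end{equation}
The harvested energies $H_{k,i}\ge0$ are independent of the parameter and the noises. For each $i$, the average $n^{-1}\sum_{k\le n}H_{k,i}$ converges to $\mu$ almost surely and in mean.

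\subsection{Problem Formulation}
In a \textit{policy}, each symbol of a sensor is a measurable function of that sensor's measurements and receptions so far, the harvest history, and independent random seeds. The estimate $\hat\theta_k$ is a function of the seeds and of what the FC has received by the end of step $k$. The FC does not transmit. We seek
\begin{equation}
D^*=\inf\ \limsup_{n\to\infty}D_n,\qquad D_n=\frac1n\sum_{k=1}^n\E(\theta_k-\hat\theta_k)^2,
\end{equation}
where the infimum is over policies that satisfy \eqref{eq:battery}. The Kalman filter with access to all measurements has an MSE between $(\sigma_\tau^{-2}+N\sigma_\epsilon^{-2})^{-1}$ and $\sigma_\epsilon^2/N$. Hence
\begin{equation}\label{eq:cent}
D^*\ge(1-o(1))\,\sigma_\epsilon^2/N .
\end{equation}

\begin{remark}
The objective and the battery model are those of \cite{zhang}. Our model is narrower in that gains are fixed, noises are Gaussian and independent, and sensors are identical. It is broader in the policies and the number of slots that it admits. Also, one transmission here reaches all neighbors, whereas \cite{zhang} charges for each link. Remark~\ref{rem:link} treats that accounting.
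\end{remark}

\section{A Lower Bound on the Harvested Energy}\label{sec:conv}
Fix a policy and a horizon $n$. We split the mean energy per sensor and per step into three parts,
\begin{equation}
e_c=\frac1{nN}\sum_{\rm collab.}\E|\mathbf X|^2,\qquad
e_1=\frac1n\sum_{\rm report.}\E\bar X^2,\qquad
e_2=\frac1{nN}\sum_{\rm report.}\E|\mathbf X-\bar X\one|^2 ,
\end{equation}
where the sums run over the slots of each kind. Thus $e_1$ is the coherent reporting energy, and $e_2$ is the reporting energy that cancels at the FC. By \eqref{eq:battery}, $e_c+e_1+e_2\le\mu+o(1)$ as $n\to\infty$.

Let $\Theta=(\theta_1,\ldots,\theta_n)$, and let $\omega$ collect all harvests and seeds. Let $O_i$ consist of the measurements and receptions of sensor $i$, together with the receptions of the FC. Put
\[
b=\tfrac12\bigl(1-\lambda_{\min}(\bA)\bigr),
\]
so that $b\le1$ always, and $b\le1/2$ if $\bA\succeq0$.

\begin{lemma}\label{lem:info}
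Every policy satisfies
\begin{equation}\label{eq:info}
\ln\frac{\sigma_\tau^2}{D_n}\le\frac2{nN}\sum_{i=1}^NI(\Theta;O_i\mid\omega)
\le\ln\Bigl(1+\frac{\sigma_\theta^2}{\sigma_\epsilon^2}\Bigr)+b^2G_ce_c+G_fe_2 .
\end{equation}
\end{lemma}
\seeapp{app:conv}

The factor $b^2$ appears because a sensor can use what it sends to predict part of what it hears. In the fully connected network this is the identity $\sum_i(\bar X-X_i/2)^2=\frac14\sum_iX_i^2$. Note that $e_1$ does not occur in \eqref{eq:info}. We may therefore bound it separately, using Burnashev's theorem, and add the two costs.

\begin{theorem}\label{thm:conv}
For every $\rho>0$ there is $D_0>0$, depending only on $\rho,\alpha,\sigma_\tau,\sigma_\epsilon$, with the following property. In any network, a policy with $\limsup_nD_n\le D\le D_0$ requires
\begin{equation}
\mu\ge(1-\rho)\left(\frac6{G_f}+\min\Bigl\{\frac1{b^2G_c},\frac1{G_f}\Bigr\}\right)\ln\frac1D .
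\end{equation}
\end{theorem}
\seeapp{app:conv}

Define the normalized harvesting rate
\begin{equation}
L=\frac{\mu}{6/G_f+4/G_c}.
\end{equation}
Under \eqref{eq:cond}, Theorem~\ref{thm:conv} gives $D^*\ge e^{-(1+o(1))L}$ as $L\to\infty$.

\section{Optimal Sensor Collaboration: from an Ideal Stage to an Online Policy}\label{sec:ach}
In this section we attain the exponent $L$. Each time step is handled separately, so we drop the index $k$. A \textit{round} is a pair of collaboration slots. In a round, sensor $i$ chooses a complex number $f_i$, sends $f_i/\sqrt{G_c}$, and receives $(\bA\bff)_i+W_i$. The real and imaginary parts of $W_i$ are independent standard Gaussian variables. We call $|f_i|^2$ the \textit{cost}, so that energy equals cost divided by $G_c$. We write $\jj=\sqrt{-1}$.

\subsection{An ideal stage}
We first pretend that each sensor receives the expected transmitted signal, plus noise. Let $K$ be a large integer, and set
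\[
\ell=\ln K,\qquad\eta=\ell^{-1/4},\qquad\delta=1/\ell .
\]
A sensor observes a phase $z\in\mathbb R/2\pi\mathbb Z$ through
\begin{equation}\label{eq:ideal}
Y_t=a_te^{\jj m_tz}+W_t,\qquad t=0,1,\ldots,
\end{equation}
where $a_0=1/\eta$, $m_0=1$, and $a_t=\sqrt\delta$ for $t\ge1$. With the uniform prior on $z$, define for integers $m$
\[
\phi_t(m)=\E[e^{\jj mz}\mid Y_0,\ldots,Y_t],\qquad q_t(m)=\E|\phi_t(m)|^2 .
\]
In round $t$ the sensor sends
\begin{equation}\label{eq:rule}
f_t=\sqrt\delta\,\phi_{t-1}(m_t)/q_{t-1}(m_t).
\end{equation}
A fraction $q=q_{t-1}(m_t)$ of this power is coherent. The receivers are as well informed as the senders, so a fraction $1-q$ of the coherent part is new to them. The efficiency $q(1-q)$ reaches the limit $1/4$ of Lemma~\ref{lem:info} at $q=1/2$. We therefore spend almost all the energy at frequencies with $q\approx1/2$.

\begin{lemma}\label{lem:ideal}
For large $K$ there are $\nu\le5\ell^2$ and deterministic frequencies $m_1,\ldots,m_\nu$ such that, conditionally on any value of $z$:
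\begin{enumerate}
\item $\E f_t=\sqrt\delta\,e^{\jj m_tz}$ and $|f_t|\le3\sqrt\delta$ for $1\le t\le\nu$;
\item $\sum_{t=1}^\nu\E|f_t|^2\le8\ell+O(\ell^{3/4})$;
\item a sample $\hat z$ from the final posterior is within $1/K$ of $z$ with probability at least $1-2\eta$;
\item $f_{\nu+1}:=\phi_\nu(K)/q_\nu(K)$ satisfies $\E f_{\nu+1}=e^{\jj Kz}$ and $|f_{\nu+1}|\le2$.
\end{enumerate}
\end{lemma}
\seeapp{app:ideal}

\subsection{Running the stage in the network}
From now on $N\to\infty$ and $d\ge\ln^4N$. The network differs from the ideal model through sampling errors. We call a vector $\mathbf B\mathbf v$ a \textit{fluctuation term} if:
\begin{itemize}
\item $\mathbf B$ is deterministic and its rows have norm $O(d^{-1/2})$, as is true of $\bA$ and $\one\one^T/N$;
\item given some $\sigma$-field, the entries of $\mathbf v$ are independent and centered, and are either bounded by $O(1)$ or Gaussian with variance $O(1)$.
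\end{itemize}
The proofs identify $O(\ln^2N)$ such terms in a time step, among them $\bar\epsilon\one$. Let $\cG$ be the event that all their entries have modulus at most $\ln N/\sqrt d$. Hoeffding's inequality and the Gaussian tail bound give $\Prb(\cG^c)\le e^{-c\ln^2N}$ for some $c>0$. For a random vector or scalar, put
\begin{equation}
\tn{\mathbf v}=\max_i\max\Bigl\{\|v_i1_\cG\|_{L^2},\ \frac{\|v_i1_\cG\|_{L^\infty}}{\ln N}\Bigr\}.
\end{equation}
This seminorm is monotone in the $|v_i|$ and satisfies $\tn{\bA\mathbf v}\le\tn{\mathbf v}$. Each of the fluctuation terms has seminorm $O(d^{-1/2})$.

We say that the network is \textit{ready for $(z,K)$} if the sensors hold
\[
\mathbf Y_0=\eta^{-1}e^{\jj z}\one+\boldsymbol\Delta_0+\mathbf W_0,\qquad\tn{\boldsymbol\Delta_0}\le K/\sqrt d,
\]
where the real random variable $z$ is independent of $\mathbf W_0$ and of all later noises and seeds.

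\begin{lemma}\label{lem:real}
Let $K\to\infty$ with $K\le d^{1/79}$, and let the network be ready for $(z,K)$. Suppose that each sensor applies the rules of Lemma~\ref{lem:ideal} to what it actually receives. Then each sensor has mean cost at most $(8+o(1))\ell$. On $\cG$, at most $3\eta N$ of the samples $\hat z_i$ are farther than $1/K$ from $z$ modulo $2\pi$. Moreover,
\[
\tn{\bA\bff_{\nu+1}-e^{\jj Kz}\one}\le K^{18}/\sqrt d .
\]
\end{lemma}
\seeapp{app:real}

This error bound grows faster than the gain $K$, so one stage does not take us to accuracy $N^{-1/2}$. In a dense network we can cheaply convert the accumulated error into a common phase shift, and then start a new stage on the magnified phase. In what follows $\rho\in(0,1/200]$ is fixed, and $C$ denotes an absolute constant. Constants in $O(\cdot)$ may depend on $\rho$, $C_0$ and the source model.

\begin{lemma}\label{lem:restart}
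Let the network be dense, and let $K\to\infty$ with $K\le d^{1/79}$. Suppose that the sensors hold $\bff$ with $|f_i|\le2$ and $\tn{\bA\bff-e^{\jj\vartheta}\one}\le K^{18}/\sqrt d$, for a real random variable $\vartheta$. Then, with $O(\ell)$ rounds and mean cost at most $C\rho\ell$ per sensor, the network can be made ready for $(z,K)$, where $\tn{z-\vartheta}\le\pi K^{18}/\sqrt d$.
\end{lemma}
\seeapp{app:restart}

A chain of stages of growing length now brings the sensors into agreement.

\begin{myprop}\label{prop:agree}
Assume one of the following:
\begin{itemize}
\item[(i)] the network is dense, and $c\ln N\le\Lambda\le\ln N$ for a fixed $c>0$;
\item[(ii)] $d\ge\ln^4N$, $\Lambda\to\infty$, and $\Lambda\le(\ln d)/80$.
\end{itemize}
Then there are a protocol with $O(\Lambda^2)$ rounds and mean cost at most $(8+C\rho)\Lambda$ per sensor, and a random variable $\theta^\circ$, with the following properties. On $\cG\cap\{|\theta|\le\Lambda\}$, all but $o(N)$ sensors hold estimates within $e^{-\Lambda}$ of $\theta^\circ$. In case (i), $\tn{\theta^\circ-\bar x}=o(N^{-1/2})$. In case (ii), $\theta^\circ=\theta$.
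\end{myprop}
\seeapp{app:agree}

\subsection{Reporting and the online policy}
\begin{lemma}\label{lem:report}
After the protocol of Proposition~\ref{prop:agree}, $O(\Lambda^2)$ reporting slots and energy at most $(12+13\rho)\Lambda/G_f$ per sensor give the FC an estimate $\hat\theta\in[-\Lambda,\Lambda]$ with
\[
\|\hat\theta-\theta\|_{L^2}\le\|(\theta^\circ-\theta)1_\cG\|_{L^2}+O(\Lambda e^{-\Lambda}).
\]
\end{lemma}
\seeapp{app:report}

In the online policy, the sensors charge their batteries for a fixed number of steps. They then run the protocols of Proposition~\ref{prop:agree} and Lemma~\ref{lem:report} at every step, and a sensor skips any symbol that it cannot afford. No sensor needs to know another's battery level. This policy yields our main result.

\begin{theorem}\label{thm:dense}
Consider dense networks with $N\to\infty$. Fix $\beta>0$ and let
\begin{equation}
\mu=\beta\Bigl(\frac6{G_f}+\frac4{G_c}\Bigr)\ln N .
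\end{equation}
\begin{enumerate}
\item If $\beta>1$, then $D^*=(1+o(1))\,\sigma_\epsilon^2/N$.
\item If $\beta\le1$, then $D^*\le N^{-\beta+o(1)}$. If \eqref{eq:cond} also holds, then $D^*=N^{-\beta+o(1)}$.
\end{enumerate}
The upper bounds are attained with $O(\ln^2N)$ slots per time step.
\end{theorem}

\begin{theorem}\label{thm:sparse}
Consider networks with $d\ge\ln^4N$, and let $L\to\infty$ with $L\le(\ln d)/40$. Then $D^*\le e^{-(1-o(1))L}$. If \eqref{eq:cond} also holds, then $D^*=e^{-(1+o(1))L}$.
\end{theorem}

The constant $4$ can also be isolated from the link to the FC.

\begin{corollary}\label{cor}
Consider dense networks with $\bA\succeq0$ and no reporting slots. Fix $\beta\in(0,1)$ and $\gamma>0$, and let $\mu=\gamma\beta(\ln N)/G_c$. Let $p_N$ be the largest achievable long-run average, over steps and sensors, of the probability that a sensor estimates $\theta_k$ to within $N^{-\beta/2}$ at step $k$. Then $p_N\to1$ if $\gamma>4$, and $\limsup p_N\le\gamma/4$ if $\gamma<4$.
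\end{corollary}
\textbf{Proof of Theorems~\ref{thm:dense} and \ref{thm:sparse} and Corollary~\ref{cor}}: See Appendix~\ref{app:main}.\done

\section{Comparison With Linear and Non-Collaborative Policies}\label{sec:comp}
We call a policy \textit{linear} if, given $\omega$, every symbol is a linear function of the sender's measurements and receptions. Any number of rounds is allowed. The second bound below adapts the argument of \cite{lee,barnes}.

\begin{myprop}\label{prop:lin}
Replace \eqref{eq:battery} by the weaker constraint $\limsup_n(e_c+e_1+e_2)\le\mu$. Then
\[
\limsup_nD_n\ge\frac{\sigma_\tau^2}{4(1+G_f\mu)}\qquad\text{and}\qquad
\limsup_nD_n\ge\Bigl(\frac4{\sigma_\tau^2}+\frac{G_f\mu}{\sigma_\epsilon^2}\Bigr)^{-1}
\]
for linear policies and for policies without collaboration slots, respectively.
\end{myprop}
\seeapp{app:lin}

Both classes need $G_f\mu$ at least of order $N$ to reach an MSE of order $1/N$. In a dense network with $G_c\ge4G_f$, Theorem~\ref{thm:dense} shows that $G_f\mu=8\ln N$ suffices.

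\begin{remark}\label{rem:link}
In \cite{zhang}, each receiver has its own MAC, and a sender pays for each link. On a $d$-regular graph with unit gains and noises, sending $X_j/\sqrt d$ on every link of sensor $j$ reproduces our model, with $G_c=d$ and $\bA$ the normalized adjacency matrix. Our upper bounds therefore carry over. For arbitrary link signals, $\sum_i(\sum_jX_{ij})^2\le d\sum_{i,j}X_{ij}^2$, so the proofs of Lemma~\ref{lem:info} and Theorem~\ref{thm:conv} apply with $b=1$. If $G_c\ge G_f$, the resulting energy constants are $6/G_f+1/G_c$ and $6/G_f+4/G_c$. Their ratio is at most $10/7$.
\end{remark}

\section{Conclusion}\label{sec:end}
We studied real-time tracking with energy harvesting sensors and arbitrary collaboration policies. For dense networks that satisfy \eqref{eq:cond}, each unit of $\ln(1/\mathrm{MSE})$ asymptotically costs $6/G_f+4/G_c$ per sensor, until centralized accuracy is reached. The first term would be paid even by sensors that knew the parameter. The second is the cost of reaching agreement.

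The results are asymptotic, and the error terms of our construction decay slowly. We have not found the exact constant when \eqref{eq:cond} fails, or under the accounting of Remark~\ref{rem:link}. Some condition on $G_c/G_f$ is needed, since amplify-and-forward attains centralized accuracy whenever $G_f\mu/N\to\infty$. Fading, half-duplex radios and finite batteries also remain open.

\appendices

\section{Proofs of Lemma \ref{lem:info} and Theorem \ref{thm:conv}}\label{app:conv}
\textit{Lemma~\ref{lem:info}.} We have $h(\Theta)\ge\frac n2\ln(2\pi e\sigma_\tau^2)$. The estimates are functions of $(O_i,\omega)$, so $h(\Theta\mid O_i,\omega)\le\frac n2\ln(2\pi eD_n)$. This gives the first inequality.

For the second, expand $I(\Theta;O_i\mid\omega)$ by the chain rule. Reveal the $n$ measurements of sensor $i$ first. They contribute at most $\frac n2\ln(1+\sigma_\theta^2/\sigma_\epsilon^2)$. Then reveal the slots in time order. The output of a slot is $s+Z$, where $Z$ is fresh standard Gaussian noise. For any function $\hat s$ of what has already been revealed, the slot contributes at most
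\[
h(s-\hat s+Z)-h(Z)\le\tfrac12\E(s-\hat s)^2 .
\]
The current symbol $X_i$ is such a function. In a reporting slot take $\hat s=\sqrt{G_f}X_i$. The sum over $i$ is then $\frac12G_f\E|\mathbf X-\bar X\one|^2$. In a collaboration slot take $\hat s=\sqrt{G_c}(1-b)X_i$. The spectrum of $\bA$ lies in $[1-2b,1]$, so the sum over $i$ is
\[
\tfrac12G_c\E|(\bA-(1-b)\mathbf I)\mathbf X|^2\le\tfrac12b^2G_c\E|\mathbf X|^2 .
\]
Summing over the slots proves \eqref{eq:info}.\done

\textit{Theorem~\ref{thm:conv}.} We use the following result. Let $R(E)$ be the infimum of
\[
\sup_{u\in[0,1]}\E\bigl(\hat u(\mathbf s(u)+\mathbf Z)-u\bigr)^2
\]
over all dimensions, all measurable maps $\mathbf s$ with $|\mathbf s(u)|^2\le E$, and all estimators $\hat u$, where $\mathbf Z$ is standard Gaussian. Then
\begin{equation}\label{eq:burn}
R(E)\ge e^{-(1+o(1))E/6}\qquad(E\to\infty).
\end{equation}
This is \cite[Theorem 3]{burnashev}; see also \cite[Sections I--II]{wm}. The rescaling of a subset of parameters below is a device also used in \cite{wm}.

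Choose $k$ uniformly in $\{1,\ldots,n\}$. Let $V$ consist of $k$, $\omega$, $\theta_0,\ldots,\theta_{k-1}$, all measurement and collaboration noises, and the reporting noises before step $k$. Given $V$, the FC receives in step $k$ a vector $\mathbf s_V(\tau_k)+\mathbf Z$, and its earlier receptions are constants. Thus $\hat\theta_k-\alpha\theta_{k-1}$ estimates $\tau_k$ from this vector, with some conditional MSE $D_V(\tau_k)$. We have $\E|\mathbf s_V(\tau_k)|^2=G_fe_1$ and $\E D_V(\tau_k)=D_n$.

Put $E=(1+\rho)G_fe_1+1$ and $p=\rho/(1+\rho)$. By Markov's inequality, the two conditions $|\mathbf s_V(\tau_k)|^2\le E$ and $D_V(\tau_k)\le2D_n/p$ hold together with probability at least $p/2$. The density of $\tau_k$ is at most $1/(\sqrt{2\pi}\sigma_\tau)$. Hence, for some value of $V$, both hold on a compact set $B$ of Lebesgue measure $|B|\ge p\sigma_\tau$.

The function $F(\tau)=|B\cap(-\infty,\tau]|/|B|$ is $1/|B|$-Lipschitz and maps $B$ onto $[0,1]$. To convey $u\in[0,1]$, send $\mathbf s_V(\tau)$ for the least $\tau\in B$ with $F(\tau)=u$, and apply $F$ to the estimate of $\tau$. This shows that
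\[
R(E)\le2D_n/(p^3\sigma_\tau^2).
\]
For large $n$ we have $D_n\le2D$. Since $R$ is nonincreasing, \eqref{eq:burn} and \eqref{eq:info} give, as $D\to0$,
\[
(1+\rho)G_fe_1\ge(6-o(1))\ln\frac1D,\qquad
\max\{b^2G_c,G_f\}\,(e_c+e_2)\ge\ln\frac1D-O(1).
\]
The error terms do not depend on the network. Add the resulting bounds on $e_1$ and $e_c+e_2$, and let $n\to\infty$. The theorem follows because $1/(1+\rho)>1-\rho$.\done

\section{Proof of Lemma \ref{lem:ideal}}\label{app:ideal}
\textit{1) Properties of $q_t$.} Replacing $z$ by $z+c$ and each $Y_t$ by $e^{\jj m_tc}Y_t$ preserves the joint law, and rotates the posterior by $c$. Hence the law of $e^{-\jj mz}\phi_t(m)$ given $z$ does not depend on $z$. Its mean is $\E|\phi_t(m)|^2$, so
\begin{equation}\label{eq:equiv}
\E[\phi_t(m)\mid z]=q_t(m)e^{\jj mz},\qquad\E[|\phi_t(m)|^2\mid z]=q_t(m).
\end{equation}
Let $w\in(-\pi,\pi]$ be the difference between a posterior sample at time $t$ and $z$. It is likewise independent of $z$, and $q_t(m)=\E e^{\jj mw}$. By Jensen's inequality, $q_t(m)$ is nondecreasing in $t$.

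The quantity $1-q_t(1)$ is the least MSE for estimating $e^{\jj z}$. It is at most $\E|\eta Y_0-e^{\jj z}|^2=2\eta^2$. Therefore
\begin{equation}\label{eq:slow}
|q_t(m+1)-q_t(m)|\le\E|e^{\jj w}-1|\le\sqrt{2-2q_t(1)}\le2\eta .
\end{equation}
Let $M=13K$. For $|w|>1/K$ we have $|M^{-1}\sum_{m=1}^Me^{\jj mw}|\le\pi/(M|w|)<1/4$. It follows that
\begin{equation}\label{eq:far}
\Prb(|w|>1/K)\le\tfrac43\Bigl(1-\min_{1\le m\le M}q_t(m)\Bigr).
\end{equation}

\textit{2) Two bounds on $I_t=I(z;Y_0,\ldots,Y_t)$.} Let $S$ be a random point of the unit circle. Let $I(\gamma)$ be its mutual information with $Y=\sqrt\gamma S+W$, so that $I(\gamma)\le\gamma/2$. The I-MMSE relation \cite{gsv} states that $I'(\gamma)=\frac12\E|S-\E[S|Y]|^2$. Pinsker's inequality gives $\E|\E[S|Y]-\E S|^2\le2I(\gamma)\le\gamma$. Hence $I'(\gamma)\ge\frac12(1-|\E S|^2-\gamma)$. We integrate over $[0,\delta]$ and apply this to the posterior law of $e^{\jj m_tz}$, to get
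\begin{equation}\label{eq:gain}
I_t-I_{t-1}\ge\tfrac\delta2\bigl(1-q_{t-1}(m_t)\bigr)-\tfrac{\delta^2}4 .
\end{equation}

All our frequencies will lie in $\{1,\ldots,M\}$. Divide the circle into $O(M/\sqrt\delta)$ arcs of length at most $\sqrt\delta/M$. On each arc, the noiseless signal vector stays within squared distance $\delta(\eta^{-2}+t\delta)$ of a fixed vector. Given the arc, the mutual information is at most half of this number. Adding the entropy of the arc gives
\begin{equation}\label{eq:cap}
I_t\le\ell+O(\ln\ell)+t\delta^2/2 .
\end{equation}

\textit{3) First phase.} As long as some $m\in\{1,\ldots,M\}$ has $q_{t-1}(m)<1/2$, let $m_t$ be the least such $m$. Since $q_{t-1}(0)=1$, \eqref{eq:slow} gives $q_{t-1}(m_t)\ge1/2-2\eta\ge1/3$. By \eqref{eq:gain} and \eqref{eq:cap}, after $t$ such rounds
\[
t\delta(1-3\delta)/4\le\ell+O(\ln\ell).
\]
So the phase ends at a time $\nu_1$ with $\nu_1\delta\le4\ell+O(\ln\ell)$. By \eqref{eq:equiv}, a round has mean cost $\delta/q_{t-1}(m_t)$. The phase therefore costs at most $8\ell+O(\ell^{3/4})$.

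\textit{4) Little uncertainty remains.} Let $P$ be the posterior mass, at time $\nu_1$, of the arc of radius $1/K$ around $z$. By \eqref{eq:far}, $\E P\ge1/3$, and so $\Prb(P\ge1/6)\ge1/6$. Put $W_t'=e^{-\jj m_tz}W_t$. The posterior density at $z+w$ is proportional to
\[
\exp\sum_{t\le\nu_1}\Bigl[a_t^2\cos(m_tw)+a_t\,\mathrm{Re}\bigl(W_t'e^{-\jj m_tw}\bigr)\Bigr].
\]
The logarithm of its integral over any fixed arc is Lipschitz in the standard Gaussian vector $(W_t')$, with constant $(\sum_ta_t^2)^{1/2}=O(\sqrt\ell)$. Now $\ln P$ is a difference of two such logarithms, so the Gaussian Poincar\'e inequality gives $\var(\ln P)=O(\ell)$. By Chebyshev's inequality, $\E\ln P\ge-O(\sqrt\ell)$.

If $z$ were independent of the data, the same function $P$ of $z$ and the data would have mean $1/(\pi K)$. The Donsker--Varadhan inequality thus yields
\begin{equation}\label{eq:low}
I_{\nu_1}\ge\E\ln P+\ln(\pi K)\ge\ell-O(\sqrt\ell).
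\end{equation}

\textit{5) Second phase.} As long as some $m\in\{1,\ldots,M\}$ has $q_{t-1}(m)<1-\eta$, take it as $m_t$. By monotonicity $q_{t-1}(m_t)\ge1/2$, so the round costs at most $2\delta$. After $\nu_2$ such rounds, \eqref{eq:gain}, \eqref{eq:cap} and \eqref{eq:low} give
\[
\nu_2\delta\,(\eta/2-3\delta/4)\le O(\sqrt\ell).
\]
So this phase ends with $\nu_2\delta=O(\ell^{3/4})$.

Take $\nu=\nu_1+\nu_2$, which is at most $5\ell^2$. We have proved claim 2. Claims 1 and 4 follow from \eqref{eq:equiv} and $|\phi_t|\le1$. Claim 3 follows from \eqref{eq:far}.\done

\section{Proof of Lemma \ref{lem:real}}\label{app:real}
Write the actual receptions as $\mathbf Y_t=\mathbf Y_t^\circ+\boldsymbol\Delta_t$, where $\mathbf Y^\circ_t=a_te^{\jj m_tz}\one+\mathbf W_t$ uses the same noises. Let $\bff^\circ_t$ be computed from the ideal data $\mathbf Y^\circ$. Given $z$, the ideal data of different sensors are independent and follow \eqref{eq:ideal}. Hence $\boldsymbol\xi_t=\bA(\bff_t^\circ-\E[\bff_t^\circ\mid z])$ is a fluctuation term for $1\le t\le\nu+1$. By Lemma~\ref{lem:ideal},
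\[
\boldsymbol\Delta_t=\boldsymbol\xi_t+\bA(\bff_t-\bff_t^\circ),\qquad1\le t\le\nu .
\]

Let $U_{t,i}=\sum_{s\le t}a_s|\Delta_{s,i}|$. Passing from the ideal to the actual data of sensor $i$ adds to its unnormalized log-posterior a function bounded by $U_{t,i}$. Along the linear interpolation, the derivative of a posterior mean is a covariance with this function. So the posterior mean of any function bounded by $1$ changes by at most $U_{t,i}$. In particular, $|f_{t,i}-f^\circ_{t,i}|\le3\sqrt\delta\,U_{t-1,i}$, and
\[
\tn{\mathbf U_t}\le(1+3\delta)\tn{\mathbf U_{t-1}}+\sqrt\delta\,\tn{\boldsymbol\xi_t}.
\]
Since $(1+3\delta)^\nu\le K^{15}$, we obtain for large $K$
\[
\tn{\mathbf U_\nu}\le K^{15}(\eta^{-1}+\nu\sqrt\delta)\,K/\sqrt d\le K^{17}/\sqrt d .
\]
The last claim of the lemma follows, because $|f_{\nu+1,i}-f^\circ_{\nu+1,i}|\le2U_{\nu,i}$.

On $\cG$ we have $U_{\nu,i}\le K^{17}\ln N/\sqrt d\le d^{-1/30}=o(\eta)$. There the cost of sensor $i$ exceeds its ideal cost by at most $18\nu\delta U_{\nu,i}=o(\ell)$. Off $\cG$ the cost is at most $9\nu\delta\le45\ell$. This proves the bound on the mean cost.

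Let $P_i$ and $P_i^\circ$ be the actual and ideal final posterior masses within $1/K$ of $z$. Let $Q_i$ indicate that $\hat z_i$ lies in this arc. Both $(\bar Q-\bar P)\one$ and $(\bar P^\circ-\E\bar P^\circ)\one$ are fluctuation terms. Also, $|P_i-P^\circ_i|\le U_{\nu,i}$ and $\E P_i^\circ\ge1-2\eta$. Hence $\bar Q\ge1-3\eta$ on $\cG$.\done

\section{Proof of Lemma \ref{lem:restart}}\label{app:restart}
\textit{1) Averaging.} Suppose that the sensors hold a vector $\mathbf v$ with $\E|v_i|^2\le P$ for all $i$, where $P\ge1$, and let $2\le\Gamma\le N$. We claim that $O(\ln\Gamma)$ rounds, of total mean cost at most $CP\rho\ln\Gamma+O(P)$ per sensor, leave them with
\begin{equation}\label{eq:avg}
\mathbf u=\bar v\one+\mathbf e+\mathbf W,\qquad
\tn{\mathbf e}=O\Bigl(\frac{\tn{\bA\mathbf v-\bar v\one}}\Gamma+\frac{\ln\Gamma}{\sqrt d}\Bigr),
\end{equation}
where $\mathbf W$ is the noise of the last round.

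Start from $\mathbf u_0=\mathbf v$. In round $t$ the sensors send $\mathbf u_{t-1}$ and set
\[
\mathbf u_t=\frac{\bA\mathbf u_{t-1}+\mathbf W_t-\lambda_t\mathbf u_{t-1}}{1-\lambda_t}.
\]
First run $1+\lceil\rho\ln\Gamma\rceil$ rounds with $\lambda_t=0$. Next run one round with $\lambda_t=\lambda$ for each eigenvalue $\lambda\ne1$ of $\bA$ such that $|\lambda|>e^{-1/\rho}$. There are $O(1)$ of these, since $\tr\bA^2\le N/d\le C_0$, and each has $1-\lambda\ge1/C_0$. Finish with one round with $\lambda_t=0$.

Without noise the result is $\bA p(\bA)\bA\mathbf v$, where $p$ is a polynomial with $p(1)=1$ and $|p(\lambda)|=O(1/\Gamma)$ at every other eigenvalue. This equals $\bar v\one+\bA p(\bA)(\bA\mathbf v-\bar v\one)$. The rows of $\bA$ have norm at most $\sqrt{C_0/N}$. So each entry of the last term is $O(|\bA\mathbf v-\bar v\one|/(\Gamma\sqrt N))$, which gives the first part of the bound on $\mathbf e$. Each noise vector but the last is multiplied by $\bA$ times a matrix of norm $O(1)$. It therefore contributes a fluctuation term, which gives the second part.

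In the initial rounds, each entry of $\mathbf u_t$ has second moment at most $P+2+2t/d$. The remaining $O(1)$ rounds cost $O(P)$. This proves the claim.

Apply the claim to $\mathbf v=2\bff$ with $\Gamma=K^{18}$. Since $\bar f$ is the average of the entries of $\bA\bff$, we have $\tn{\bar f-e^{\jj\vartheta}}\le K^{18}/\sqrt d$. Hence $\tn{\mathbf e}=O(\ell/\sqrt d)$. Let $z$ be an argument of $\bar f$ within $\pi$ of $\vartheta$. Then $|z-\vartheta|\le\pi|\bar f-e^{\jj\vartheta}|$, as required.

\textit{2) Removing the amplitude error.} Let $\psi(u)=\frac89\sqrt e\,u\,e^{-|u|^2/6}$ for complex $u$. This function is Lipschitz and bounded by $2$. A Gaussian integral gives
\[
\E\,\psi(2\zeta+W)=\zeta\,e^{(1-|\zeta|^2)/2},\qquad\zeta\in\mathbb C .
\]
The function $re^{(1-r^2)/2}$ has value $1$ and derivative $0$ at $r=1$. On $\cG$, the mean at $\zeta=\bar f$ therefore differs from $e^{\jj z}$ by
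\[
O\bigl((|\bar f|-1)^2\bigr)=O(K^{36}\ln^2N/d)=o(d^{-1/2}).
\]
In one more round, sensor $i$ sends $\psi(u_i)/\eta$, at cost at most $4\sqrt\ell$. The vector $\bA\psi(\mathbf u)-e^{\jj z}\one$ is the sum of the above bias, a fluctuation term, and a term of seminorm $O(\tn{\mathbf e})$. Thus $\tn{\boldsymbol\Delta_0}=O(\ell^{5/4}/\sqrt d)$, which is at most $K/\sqrt d$ for large $K$. Finally, $z$ is a function of $\bff$, so it is independent of the noise of this round and of all later randomness.\done

\section{Proof of Proposition \ref{prop:agree}}\label{app:agree}
\textit{Case (ii).} Take $K=\lceil\Lambda e^\Lambda\rceil$, which is at most $d^{1/79}$ for large $d$, and take $z=\theta/\Lambda$. Sensor $i$ sends
\[
\eta^{-1}\exp\bigl(\jj x_i/\Lambda+\sigma_\epsilon^2/(2\Lambda^2)\bigr),
\]
at cost $O(\sqrt\ell)$. Given $\theta$, this has mean $\eta^{-1}e^{\jj z}$. So $\eta\boldsymbol\Delta_0$ is a fluctuation term, and the network is ready for $(z,K)$. Apply Lemma~\ref{lem:real}, and let sensor $i$ output $\Lambda\hat z_i$ with $\hat z_i\in(-\pi,\pi]$. If $|\theta|\le\Lambda$, each successful sensor is within $\Lambda/K\le e^{-\Lambda}$ of $\theta$.

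\textit{Case (i).} Put $K_0=(\ln N)^{1/4}$ and $\Lambda_0=\ln K_0$, and define
\[
K_s=\lceil e^{\rho\Lambda_{s-1}}\rceil,\qquad\Lambda_s=\Lambda_{s-1}+\ln K_s .
\]
Let $J$ be the first index with $\Lambda_J\ge\Lambda$. Then $\Lambda_J\le(1+\rho)\Lambda+1$, and
\[
(\ln N)^{\rho/4}\le K_1\le\cdots\le K_J\le d^{1/79}.
\]
The $\Lambda_s$ grow geometrically and $\Lambda_0\to\infty$, so
\begin{equation}\label{eq:sums}
\sum_{s=1}^J(\ln K_s)^{-1/4}=o(1),\qquad
\sum_{s=1}^JK_s^{18}e^{-\Lambda_{s-1}}\le2^{18}\sum_{s=1}^Je^{-\Lambda_{s-1}/2}=o(1).
\end{equation}

\textit{Initialization.} Let $a=(\ln N)^{1/3}$ and $z_0=\bar x$. Apply \eqref{eq:avg} with $\mathbf v=a\mathbf x$ and $\Gamma=a$. The cost is $O(a^2\ln a)=o(\Lambda)$. Since $\bA\mathbf x-\bar x\one$ is a fluctuation term, $\tn{\mathbf e}=O(\ln a/\sqrt d)$. Sensor $i$ sets $t_{0,i}=\mathrm{Re}(u_i)/a$.

The fraction of sensors with $|W_i|>a/(2K_0)$ has mean $o(1)$, and its deviation from the mean gives a fluctuation term. So on $\cG$, all but $o(N)$ sensors have $|t_{0,i}-z_0|\le1/K_0$.

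Now put $f_i=\exp(\jj K_0t_{0,i}+K_0^2/(2a^2))$, so that $|f_i|\le2$. If $\mathbf e$ were zero, $\bA\bff-e^{\jj K_0z_0}\one$ would be a fluctuation term. Including $\mathbf e$ changes each $f_i$ by $O(|e_i|)$. Hence
\[
\tn{\bA\bff-e^{\jj K_0z_0}\one}=O(\ln a/\sqrt d)\le K_1^{18}/\sqrt d .
\]

\textit{Stages.} For $s=1,\ldots,J$, apply Lemma~\ref{lem:restart} with $K=K_s$ and $\vartheta=K_{s-1}z_{s-1}$, and then apply Lemma~\ref{lem:real}. The output $\bff_{\nu+1}$ of each stage satisfies the hypothesis of the next. We obtain real variables
\[
z_s=K_{s-1}z_{s-1}+\chi_s,\qquad\tn{\chi_s}\le\pi K_s^{18}/\sqrt d ,
\]
and samples $\hat z_{s,i}$. The total mean cost is at most $(8+C\rho)\Lambda$, and there are $O(\Lambda^2)$ rounds. Define
\[
\theta^\circ=e^{-\Lambda_{J-1}}z_J=\bar x+\sum_{s=1}^Je^{-\Lambda_{s-1}}\chi_s .
\]
By \eqref{eq:sums}, $\tn{\theta^\circ-\bar x}=o(N^{-1/2})$.

\textit{Reconstruction.} Sensor $i$ lets $t_{s,i}$ be the real number congruent to $\hat z_{s,i}$ modulo $2\pi$ that is closest to $K_{s-1}t_{s-1,i}$. It outputs $e^{-\Lambda_{J-1}}t_{J,i}$.

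Suppose that $|t_{s-1,i}-z_{s-1}|\le1/K_{s-1}$ and that $\hat z_{s,i}$ is within $1/K_s$ of $z_s$ modulo $2\pi$. On $\cG$ we have $|\chi_s|\le1$. So the representative of $\hat z_{s,i}$ near $z_s$ is within $3<\pi$ of $K_{s-1}t_{s-1,i}$, and it is the one chosen. Thus $|t_{s,i}-z_s|\le1/K_s$. By Lemma~\ref{lem:real} and \eqref{eq:sums}, on $\cG$ all but $o(N)$ sensors succeed at every stage. Their outputs are within $e^{-\Lambda_J}\le e^{-\Lambda}$ of $\theta^\circ$.\done

\section{Proof of Lemma \ref{lem:report}}\label{app:report}
Place a grid of spacing $e^{-\Lambda}$ on $[-\Lambda,\Lambda]$, indexed by consecutive integers $c$. Let $B=\lceil\ln\Lambda\rceil$. By choosing normalized sign vectors at random, we find $O(\Lambda e^\Lambda)$ unit vectors $\mathbf v_c$, in dimension $O(B^4\Lambda)$, whose pairwise inner products are at most $B^{-2}$ in modulus. Put $\mathbf s_c=B^{-1/2}(\mathbf v_{c+1}+\cdots+\mathbf v_{c+B})$. Then
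\begin{equation}\label{eq:gram}
\mathbf s_c^T\mathbf s_{c'}=\max\{1-|c-c'|/B,\,0\}+O(1/B).
\end{equation}
Let $E=12(1+\rho)\Lambda$. Each sensor rounds its estimate to the nearest grid point, with index $c$, and sends $\sqrt{E/G_f}\,\mathbf s_c$. The FC receives $\mathbf y$ and outputs the grid point that maximizes $\mathbf y^T\mathbf s_c$.

Assume that $\cG$ holds and $|\theta|\le\Lambda-1$, so that $|\theta^\circ|\le\Lambda$. This event is independent of the reporting noise $\mathbf Z$. Let $c^\circ$ be the index of the grid point nearest to $\theta^\circ$. All but $o(N)$ sensors use an index within $2$ of $c^\circ$. By \eqref{eq:gram},
\[
\mathbf y=\sqrt E\,(\mathbf s_{c^\circ}+\mathbf e)+\mathbf Z,\qquad|\mathbf e|=o(1).
\]
If $|c-c^\circ|\ge B$, then $\mathbf y^T(\mathbf s_{c^\circ}-\mathbf s_c)$ is conditionally Gaussian, with mean $(1+o(1))\sqrt E$ and variance $2+o(1)$. The probability that the FC chooses any such $c$ is therefore at most
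\[
O(\Lambda e^\Lambda)\,e^{-(1-o(1))E/4}\le e^{-(2+2\rho)\Lambda}.
\]
Otherwise $|\hat\theta-\theta^\circ|\le(B+1)e^{-\Lambda}$.

Decoding errors, the event $\cG^c$ and the event $|\theta|>\Lambda-1$ together add at most
\[
4\Lambda^2\bigl(e^{-(2+2\rho)\Lambda}+\Prb(\cG^c)\bigr)+\E\bigl[(|\theta|+\Lambda)^2;\,|\theta|>\Lambda-1\bigr]=o(e^{-2\Lambda})
\]
to the MSE. The triangle inequality completes the proof.\done

\section{Proofs of Theorems \ref{thm:dense} and \ref{thm:sparse} and Corollary \ref{cor}}\label{app:main}
\textit{The battery constraint.} Fix $N$ and a one-step protocol whose mean energy is less than $\mu$ at every sensor. Let $\tilde T_{k,i}$ be its consumption when it is run at every step, with fresh seeds and without regard to the batteries. This is a fixed function of $\theta_k$ and of variables that are i.i.d.\ over steps, so it is stationary and ergodic. Consider the event
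\[
\mathcal B=\Bigl\{\textstyle\sum_{l\le k}\tilde T_{l,i}\le\sum_{l<k}H_{l,i}\ \text{ for all }k\ge k_0\text{ and all }i\Bigr\}.
\]
By the ergodic theorem, $\Prb(\mathcal B)\to1$ as $k_0\to\infty$. Let the online policy start at step $k_0$. On $\mathcal B$, by induction, no symbol is ever skipped. Off $\mathcal B$, the FC's estimate is still bounded by $\Lambda$. By the Cauchy--Schwarz inequality, the long-run MSE exceeds that of the one-step protocol by an amount that vanishes as $k_0\to\infty$. Hence $D^*$ is at most the one-step MSE.

\textit{The theorems.} By Proposition~\ref{prop:agree} and Lemma~\ref{lem:report}, the mean energy is at most $2\Lambda(1+C\rho)(6/G_f+4/G_c)$. This is less than $\mu$ for
\[
\Lambda=\frac{\min\{L,\,2\ln N\}}{2(1+2C\rho)} .
\]
In the setting of Theorem~\ref{thm:dense}, case (i) applies and gives
\[
\sqrt{D^*}\le(\sigma_\epsilon+o(1))N^{-1/2}+O(\Lambda e^{-\Lambda}).
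\]
If $\beta>1$ and $\rho$ is small, the last term is $o(N^{-1/2})$, and \eqref{eq:cent} completes part 1. If $\beta\le1$, letting $\rho\to0$ gives the upper bound in part 2. For each $\rho$ and large $N$, the number of slots is at most $C\ln^2N$.

In the setting of Theorem~\ref{thm:sparse}, case (ii) applies and gives $D^*=O(\Lambda^2e^{-2\Lambda})$. Again let $\rho\to0$. Under \eqref{eq:cond}, both matching lower bounds follow from Theorem~\ref{thm:conv}.

\textit{The corollary.} If $\gamma>4$, use case (i) with $\Lambda=\frac\beta2\ln N+1$ and small $\rho$. The mean energy is less than $\mu$. On $\cG$ we have $|\theta^\circ-\theta|=O(\ln N/\sqrt N)=o(N^{-\beta/2})$. Hence $p_N\to1$.

For the converse, let $p_{k,i}$ be the success probability of sensor $i$ at step $k$. Given $\theta_1,\ldots,\theta_{k-1}$, an independent guess succeeds with probability at most $N^{-\beta/2}/\sigma_\tau$. The chain rule and Fano's inequality give
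\[
I(\Theta;O_i\mid\omega)\ge\sum_{k\le n}\bigl[p_{k,i}\ln(\sigma_\tau N^{\beta/2})-\ln2\bigr].
\]
Now use the second inequality in \eqref{eq:info}, with $b\le1/2$ and $e_2=0$. It yields $p_N\beta\ln N\le G_c\mu/4+O(1)$.\done

\section{Proof of Proposition \ref{prop:lin}}\label{app:lin}
Let $\boldsymbol\Sigma$ be the covariance matrix of $\Theta$, and let $\mathbf y$ collect the FC's receptions. The spectral density of $\theta_k$ is at least $\sigma_\tau^2/4$, so $\boldsymbol\Sigma\succeq(\sigma_\tau^2/4)\mathbf I$.

For a linear policy, given $\omega$, the vector $\mathbf y$ equals $\mathbf M\Theta$ plus independent Gaussian noise of covariance at least $\mathbf I$. Also, $\E\tr(\mathbf M\boldsymbol\Sigma\mathbf M^T)\le nG_fe_1$. By Jensen's inequality,
\[
D_n\ge\frac1n\E\tr(\boldsymbol\Sigma^{-1}+\mathbf M^T\mathbf M)^{-1}
\ge\frac n{\E\tr(\boldsymbol\Sigma^{-1}+\mathbf M^T\mathbf M)}\ge\frac{\sigma_\tau^2}{4(1+G_fe_1)} .
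\]

Now suppose that there are no collaboration slots. Let $\mathbf v$ be the standard Gaussian vector with entries $v_k=\sqrt N\bar\epsilon_k/\sigma_\epsilon$, and let $\hat{\mathbf v}=\E[\mathbf v\mid\mathbf y,\Theta,\omega]$. A law with mean $\mathbf m$ has divergence at least $|\mathbf m|^2/2$ from the standard Gaussian law. The sensors' signals are independent given $(\Theta,\omega)$. Therefore
\[
\E|\hat{\mathbf v}|^2\le2I(\mathbf v;\mathbf y\mid\Theta,\omega)\le G_f\sum_{\rm report.}\E\var(\bar X\mid\Theta,\omega)\le\frac{nG_f(e_1+e_2)}N .
\]
The Gaussian vector $\mathbf s=\boldsymbol\Sigma^{-1}\Theta-\sqrt N\mathbf v/\sigma_\epsilon$ is uncorrelated with every measurement, and so is independent of the estimate $\hat\Theta$. Hence $\E[(\Theta-\hat\Theta)^T\mathbf s]=n$. In this identity we may replace $\mathbf v$ by $\hat{\mathbf v}$, which is uncorrelated with $\Theta$. The Cauchy--Schwarz inequality then gives
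\[
n^2\le nD_n\Bigl(\tr\boldsymbol\Sigma^{-1}+\frac N{\sigma_\epsilon^2}\E|\hat{\mathbf v}|^2\Bigr)
\le n^2D_n\Bigl(\frac4{\sigma_\tau^2}+\frac{G_f(e_1+e_2)}{\sigma_\epsilon^2}\Bigr).
\]
Letting $n\to\infty$ proves both bounds.\done

\begin{thebibliography}{99}
\bibitem{xiao} J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. J. Goldsmith, ``Linear coherent decentralized estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 56, no. 2, pp. 757--770, 2008.
\bibitem{leong} A. S. Leong, S. Dey, and J. S. Evans, ``Asymptotics and power allocation for state estimation over fading channels,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 47, no. 1, pp. 611--633, 2011.
\bibitem{gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 11, pp. 5247--5251, 2008.
\bibitem{lee} C.-Z. Lee, L. P. Barnes, and A. \"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
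\bibitem{barnes} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.
\bibitem{kar} S. Kar and P. K. Varshney, ``Linear coherent estimation with spatial collaboration,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, pp. 3532--3553, 2013.
\bibitem{liu} S. Liu, S. Kar, M. Fardad, and P. K. Varshney, ``Optimized sensor collaboration for estimation of temporally correlated parameters,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 24, pp. 6613--6626, 2016.
\bibitem{zhang} S. Zhang, S. Liu, V. Sharma, and P. K. Varshney, ``Optimal sensor collaboration for parameter tracking using energy harvesting sensors,'' arXiv:1803.01885, 2018.
\bibitem{nokleby} M. Nokleby, W. U. Bajwa, R. Calderbank, and B. Aazhang, ``Toward resource-optimal consensus over the wireless medium,'' arXiv:1208.3251, 2012.
\bibitem{tepe} C. Tepedelenlioglu, M. K. Banavar, and A. Spanias, ``On inequalities relating the characteristic function and Fisher information,'' arXiv:1007.1483, 2010.
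\bibitem{barbarossa} S. Barbarossa and G. Scutari, ``Decentralized maximum likelihood estimation for sensor networks composed of nonlinearly coupled dynamical systems,'' arXiv:cs/0612042, 2006.
\bibitem{burnashev} M. V. Burnashev, ``On minimum attainable mean-square error in transmission of a parameter over a channel with white Gaussian noise,'' \emph{Problems Inform. Transmission}, vol. 21, no. 4, pp. 247--257, 1985.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, pp. 1261--1282, 2005.
\bibitem{area} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, pp. 4793--4821, 2009.
\bibitem{sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math., vol. 1464. Springer, 1991.
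\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 2, pp. 172--182, 1966.
\bibitem{wj} J. M. Wozencraft and I. M. Jacobs, \emph{Principles of Communication Engineering}. Wiley, 1965, ch. 8.
\bibitem{wm} N. Weinberger and N. Merhav, ``Lower bounds on parameter modulation--estimation under bandwidth constraints,'' arXiv:1606.06576, 2016.
\end{thebibliography}

\end{document}
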